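# The Price of Low Regret in Diversified Interactive Recommendation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DC²B recommender of Liu et al. scores slates of $s$ items by a determinant, learns from clicks, and shows no item twice. Its goal is cumulative reward, but its $\tilde O(\sqrt T)$ regret bound compares each slate only with the best one that earlier choices have left available. We determine the regret rate at which such a bound becomes compatible with that goal. The benchmark is a clairvoyant recommender that knows the user's preferences and always shows the best remaining slate. For every $s\ge2$ and all large $T$, we construct a catalog and a prior, in a dimension independent of $T$, on which every policy with Bayesian regret at most $cT^{2/3}$ loses a constant fraction of the clairvoyant reward. For $s\ge3$, the fraction it keeps can be forced below $1/(s-1)+\varepsilon$, while $1/s$ is always guaranteed up to the regret. Conversely, for bounded features and preferences in fixed dimension, one policy has regret $O(T^{2/3})$ and loses only $O(T^{2/3})$. The exponent $2/3$ is therefore a sharp threshold, and exact Thompson sampling lies on the wrong side of it.

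## 1 Introduction

An interactive recommender usually withdraws an item once the user has seen it. Each recommendation then changes what can be recommended later. This matters especially when diversity is rewarded, because a catalog can run out of variety long before it runs out of items.

Liu et al. [1] proposed DC²B, a Thompson sampling method whose slate reward comes from a determinantal point process. Their Algorithm 1 deletes every displayed item, and their Theorem 1 states a Bayesian regret bound of order $\sqrt T\log T$. That regret is measured on the remaining catalog, so it does not record the opportunities a policy has destroyed.

The natural improvement would add a guarantee on cumulative reward. A rule that picks the best remaining slate cannot be expected to match an optimal schedule, since greedy set packing is suboptimal. One can still ask a learner to match *the same rule run with known preferences*. We show that no learner can always do so while keeping a $\tilde O(\sqrt T)$ regret bound. The bound has to be weakened to order $T^{2/3}$, and this weakening suffices.

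Our contributions are the following, with $\kappa=1+2\alpha$ for the quality parameter $\alpha$ and with rewards scaled to $[0,1]$.

1. For $s\ge2$, sufficiently large dimension $d$ and $T\gtrsim\kappa^2d^3$, we give an instance on which regret below $c(\kappa^2dT^2)^{1/3}$ forces a linear loss of reward. Here $c$ depends only on $s$ and an accuracy $\varepsilon$. On this instance the clairvoyant rule is nearly optimal, and so is a fixed schedule that ignores all clicks.
2. We give a policy that locates this threshold up to a factor $O(\min\{d,\log T\}^{1/3})$, for fixed $s$ and $\varepsilon$, catalogs of polynomial size, and $T\ge d^6$.
3. We show that the size of the loss is nearly the largest possible when $s$ is large, and that exact Thompson sampling suffers it.

## 2 Related Work

**Diversified Recommendation.** Determinantal point processes [2] are a standard model of slate diversity. Qin et al. [3] studied diversified contextual combinatorial bandits. Takemura et al. [4] obtained nearly matching regret bounds for linear payoffs, and Ann et al. [5] recently treated diversified multinomial logit models. These works compare each action with the best one available in the same trial.

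**Recommendation without Repetition.** Korkut and Li [6] studied linear bandits with disposable arms. Ariu et al. [7] and Pal et al. [8] studied per-user limits on repeated exposure. In these models, reward is earned item by item. Our Theorem 3 shows that the conflict cannot occur for $s=1$. Lebedeva et al. [9] pace the consumption of inventory when building slates, a practical response to depletion.

**Incompatible Benchmarks.** The closest result we know is due to Arora et al. [10]. They construct an adaptive adversary against which external regret and policy regret cannot both be sublinear. Our environment is stochastic and well specified, and the clairvoyant rule meets both benchmarks exactly. The conflict arises only from learning, and it depends on the rate: both losses can be sublinear, but pushing one below $T^{2/3}$ makes the other linear.

Several ingredients are classical. The $T^{2/3}$ balance for costly information appears in partial monitoring [11]. Propagating a bit through greedy choices underlies the P-completeness of greedy packing problems [12]. The factor $1/s$ is the usual greedy bound [13]. The statistical tools are credited where they are used. We do not rely on the proofs in [1].

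## 3 Problem Formulation

An *instance* consists of $N\ge sT$ items with features $x_i\in\mathbb R^d$, $\|x_i\|\le1$, and a known prior for $\theta$ supported in the unit ball. Let $\rho(z)=1/(1+e^{-z})$, $\alpha\ge0$ and $\kappa=1+2\alpha$.

**Exposure and Engagements:** In trial $t=1,\dots,T$, a policy shows a slate $S_t$ of $s$ items from the set $\mathcal A_t$ of items not yet shown. It observes independent clicks $y_i\sim\mathrm{Bernoulli}(\rho(\theta^\top x_i))$ for $i\in S_t$. As in [1], the reward is

$$f_\theta(S)=\frac1C\det(X_SX_S^\top)\prod_{i\in S}\rho(\theta^\top x_i)\,e^{2\alpha\theta^\top x_i},$$

where the rows of $X_S$ are the features of $S$. We assume $f$ is not identically zero and choose $C$ so that its supremum, over slates and the support of the prior, is 1. The logarithm of $\rho(z)e^{2\alpha z}$ is $\kappa$-Lipschitz. Hence, for $\theta,\theta'$ in the support,

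$$|f_\theta(S)-f_{\theta'}(S)|\le\kappa\sum_{i\in S}|(\theta-\theta')^\top x_i|.\tag{1}$$

**Performance Measures:** The regret of [1] and the cumulative reward are

$$\mathrm{Regret}=\mathbb E\sum_{t=1}^T\Big[\max_{S\subseteq\mathcal A_t,\,|S|=s}f_\theta(S)-f_\theta(S_t)\Big],\qquad \mathrm{Reward}=\mathbb E\sum_{t=1}^Tf_\theta(S_t).$$

The *clairvoyant rule* knows $\theta$ and always shows a best available slate, breaking ties by a fixed order. Its regret is zero. We write $S_t^\circ(\theta)$ for its slates and $\mathrm{Reward}^\circ$ for its expected reward.

## 4 Catalog Construction

Items come in *categories*, and items of one category have identical features. Distinct categories will be almost orthogonal. A slate is therefore worth about 1 if its categories are distinct, and 0 otherwise. Small correlations fix the order in which a low-regret policy must use the categories.

Fix $s\ge2$, $\varepsilon\in(0,1/2]$, an integer $K\ge2$ and an even integer $L\ge2$. Put

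$$q=s-1,\qquad H=q^L-1,\qquad h=2K+s-2+\frac{q^2H}{s},\qquad g=q\Big(1+\frac{(s-2)H}{s}\Big).$$

The catalog has $m$ blocks. Let $n=\lceil T/(mh)\rceil$ and $\delta=(\kappa n)^{-1/3}$.

**Categories:** Each block contains:

- two sets $P$ and $Q$ of $q$ categories each, with $(K-1)n$ items per category;
- categories $u_1,\dots,u_K$ and $v_1,\dots,v_K$, with $n$ items each;
- a forest of categories with $n$ items each. Its root layer $V_0$ has $s-2$ categories. For $1\le j\le L$, every $w\in V_{j-1}$ has a set $\mathrm{ch}(w)$ of $q$ children, and these children form $V_j$.

A block thus has $Mn$ items, where $M=2q(K-1)+2K+s-2+qH$. Outside the blocks there is a set $Z$ of $q$ *staple* categories with $T$ items each. Staples alone cannot form a slate of distinct categories. Since $M\ge h$, we have $N\ge sT$.

**Ranks:** Slates are ranked by their categories.

| Rank | Categories in the slate |
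|---|---|
| $1$ | $P\cup\{v_k\}$ |
| $2$ | $Q\cup\{u_k\}$ |
| $3$ | $V_0\cup\{u_k,v_l\}$ with $k\ne l$ |
| $3+j$, for $1\le j\le L$ | $\{w\}\cup\mathrm{ch}(w)$ with $w\in V_{j-1}$ |
| $L+4$ | $Z$ and one block category |
| $L+5$ | anything else |

Slates of rank at most $L+3$ lie in a single block and are called *listed*. A block has $H$ category patterns of the form $\{w\}\cup\mathrm{ch}(w)$. Of these, $H/s$ have $j$ odd and $qH/s$ have $j$ even.

**Features and Prior:** Two distinct categories are *adjacent* if they occur together in a listed slate. All listed slates containing a given adjacent pair have the same rank. With $\beta=s^2(L+3)$, define for $w\ne w'$

$$p(w,w')=\begin{cases}\text{that rank}&\text{if }w,w'\text{ are adjacent},\\0&\text{if both are staples},\\ \beta&\text{if exactly one is a staple},\\ s\beta&\text{otherwise.}\end{cases}$$

Let $G$ have unit diagonal and off-diagonal entries $\eta\sqrt{p(w,w')}$, for a small $\eta>0$ fixed in Lemma 1.

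Let $e_{ik}$ be the standard basis of $\mathbb R^{mK}$. In block $i$, set $\xi_{u_k}=\delta\sqrt m\,e_{ik}$ and $\xi_{v_k}=\delta^2\sqrt m\,e_{ik}$. Set $\xi_w=0$ for all other categories. Category $w$ has feature $(\chi_w,\xi_w)$, where the $\chi_w$ are chosen so that the features have Gram matrix $G$.

Finally, draw $b_1,\dots,b_m$ independently and uniformly from $\{1,\dots,K\}$, and put $\theta=(0,-m^{-1/2}\sum_ie_{ib_i})$. Within a block we write $b$ for $b_i$. Then $\theta^\top x$ equals $-\delta$ on $u_b$, equals $-\delta^2$ on $v_b$, and vanishes on the other categories.

**The Mechanism:** The clairvoyant rule leaves $v_b$ and $u_b$ unused at ranks 1 and 2, so it never has a rank-3 slate. A learner must pass rank 1 without knowing $b$, because the informative $u$-items are too costly to show early. At rank 2, low regret obliges it to leave $u_b$. Its leftovers then disagree, and low regret obliges it to show rank-3 slates. This reverses which layers of the forest are combined, and the learner spends $s$ scarce items in trials where one would have sufficed.

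## 5 Parameter Inference

Algorithm 1 avoids this trap by acting consistently with a single posterior sample. For a set $\mathcal E$ of items, write $A(\mathcal E)=I+\sum_{i\in\mathcal E}x_ix_i^\top$.

> **Algorithm 1: Explore, sample, replay**
>
> **Input:** a multiple $\ell$ of $s$ such that $r=2\ell/s\le T$.
>
> 1. Choose $\ell$ items $\mathcal E_1$ maximizing $\det A(\mathcal E_1)$. Among the other items, choose $\ell$ items $\mathcal E_2$ maximizing $\det A(\mathcal E_2)$.
> 2. Show $\mathcal E=\mathcal E_1\cup\mathcal E_2$ in the first $r$ trials. Draw $\hat\theta$ from the posterior.
> 3. Compute $\hat S_t=S^\circ_t(\hat\theta)$ for $t\le T$ on the **original** catalog.
> 4. In trial $r+t$, show $\hat S_t$ with each member of $\mathcal E$ replaced by an unshown item of $\hat S_{T-r+1}\cup\dots\cup\hat S_T$.

Step 4 is feasible. The last $r$ slates contain $2\ell$ items. If $k$ of these lie in $\mathcal E$, then at most $2\ell-k$ replacements are needed. We assume exact sampling and optimization, and make no claim about running time.

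## 6 Regret Analysis

Consider any policy on the catalog of Section 4. For the analysis, we extend its run beyond trial $T$. We first append rank-1 slates, in a fixed order, while any remain. We then append clairvoyant choices while any listed slate remains.

A trial is *premature* for a block if an available listed slate of that block has lower rank than the slate shown. For each block, define the following quantities on the extended run:

- $\tau_j$ is the first trial at whose start the block has no available listed slate of rank at most $j$.
- $W$ is the number of the block's items shown in trials that are premature for it.
- $D$ is the number of its rank-2 slates shown with $u_b$ while another $u_k$ is available.
- $Y$ is the number of its $v_b$-items remaining at $\tau_1$.

Appended trials contribute to neither $W$ nor $D$. The lower bound rests on three lemmas. All lemmas are proved in the appendix.

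**Lemma 1.** *There are $\eta,\gamma>0$, depending only on $s,\varepsilon,K,L$, with the following property. If $m\delta^2\le1/4$ and $s\kappa\delta\le\gamma$, then the features exist in dimension $q+md_0$, where $d_0=2q+3K+s-2+qH$. Moreover, for every $\theta$ in the support:*

1. *Slates of distinct categories have reward at least $1-\varepsilon$. All others have reward 0.*
2. *A slate's reward exceeds that of every slate of higher rank by at least $\gamma$.*
3. *Within a block, rank-1 slates containing $v_b$ are strictly worse than the other rank-1 slates. Rank-2 slates containing $u_b$ are worse than the other rank-2 slates by at least $\kappa\delta/8$.*

**Lemma 2.** *Under the conditions of Lemma 1, each of the $T$ clairvoyant slates has distinct categories. For a constant $A_0=A_0(s,L)$, every policy satisfies*

$$\mathrm{Reward}\le\sum_{\text{blocks}}\mathbb E\big[hn-g(n-Y)+A_0(W+D)\big].$$

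**Lemma 3.** *For every policy, block and $W_0>0$,*

$$\frac{\mathbb EY}{n}\le\frac1K+\frac{W_0}{n}+\frac{\mathbb EW}{W_0}+\frac14\sqrt{(W_0+s)\delta^2+n\delta^4}.$$

Put $\varrho_2=7/8$ and $\varrho_s=1/(s-1)$ for $s\ge3$.

**Theorem 1.** *For every $s\ge2$ and $\varepsilon\in(0,1/2]$ there is $c>0$ such that the following holds. For all $\alpha\ge0$, $d\ge1/c$ and $T\ge\kappa^2d^3/c$, there is an instance with $N\le T/c$ and a finitely supported prior on which:*

*(a) $\mathrm{Reward}^\circ\ge(1-\varepsilon)T$, and one fixed schedule earns at least $(1-\varepsilon)T$ for every $\theta$ in the support;*

*(b) every policy with $\mathrm{Regret}\le c(\kappa^2dT^2)^{1/3}$ has $\mathrm{Reward}\le(\varrho_s+\varepsilon)T$.*

*Proof.* Choose $K$ and $L$ so that

$$1-\Big(1-\frac1K\Big)\frac gh\le\varrho_s+\frac\varepsilon2.\tag{2}$$

For $s=2$, take $K=2$, which gives $g=1$ and $h=4$. For $s\ge3$, take $K$ large and then $L$ large, using $g/h\to(s-2)/(s-1)$. Implied constants below depend only on $s$ and $\varepsilon$.

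Let $m=\lfloor(d-q)/d_0\rfloor$ and pad the features with zeros. For small $c$, we have $m\ge1$, $d=O(m)$ and $N=O(T)\le T/c$. Also $n\ge\kappa^2d^2/(hc)$, so

$$\delta^{-2}/n=\kappa\delta=O(c^{1/3}),\qquad m\delta^2=O(c^{2/3}),\qquad n\delta^4=\delta/\kappa=O(c^{1/3}).$$

Thus Lemmas 1 and 2 apply. They give (a), with the clairvoyant schedule of any one $\theta$ as the fixed schedule.

For (b), a premature trial has regret at least $\gamma$ and shows $s$ items. A trial counted by some $D$ has regret at least $\kappa\delta/8$. Hence

$$\sum_{\text{blocks}}\mathbb EW\le\frac s\gamma\mathrm{Regret},\qquad\sum_{\text{blocks}}\mathbb ED\le\frac8{\kappa\delta}\mathrm{Regret}.$$

Since $T\le mhn$, the hypothesis gives $\mathrm{Regret}=O(cm\delta^{-2})$. On average over blocks, therefore, $\mathbb EW=O(c\delta^{-2})$ and $\mathbb ED=O(cn)$.

Apply Lemma 3 with $W_0=\sqrt c\,\delta^{-2}$. The average of $\mathbb EY/n$ is then at most $1/K+O(c^{1/6})$. Lemma 2 yields

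$$\mathrm{Reward}\le mhn\Big[1-\Big(1-\frac1K\Big)\frac gh+O(c^{1/6})\Big].$$

Finally $mhn\le T+mh=(1+O(c))T$, so (2) gives the claim for small $c$. ∎

The converse needs one estimate on the posterior sample.

**Lemma 4.** *In Algorithm 1, let $\Delta=\max_{i\notin\mathcal E}|(\hat\theta-\theta)^\top x_i|$ and suppose $\ell\ge2d$. Then $\mathbb E\Delta=O(d/\sqrt\ell)$. If also $\ell\ge d^4$, then $\mathbb E\Delta=O(\sqrt{d\ln(3N)/\ell})$. The constants are absolute.*

**Theorem 2.** *Let $\bar d=\min\{d,\ln(3N)\}$ if $T\ge d^6$, and $\bar d=d$ otherwise. Put $B=(\kappa^2s^2d\bar d\,T^2)^{1/3}$. On every instance, some policy satisfies, with absolute constants,*

$$\mathrm{Regret}=O(B)\qquad\text{and}\qquad\mathrm{Reward}\ge\mathrm{Reward}^\circ-O(B).$$

*Proof.* Both claims are trivial if $4B\ge T$. Otherwise $T>64\kappa^2s^2d\bar d$, so $B\ge16s^2d$. Run Algorithm 1 with $\ell=s\lceil B/s\rceil\le2B$. Then $r<T$ and $\ell\ge2d$. If $T\ge d^6$, then also $\ell\ge d^4$. Lemma 4 gives $\kappa sT\,\mathbb E\Delta=O(B)$.

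All but $r+2\ell\le8B$ of the trials show some $\hat S_t$ unchanged. At such a trial, every item of $\mathcal E\cup\hat S_1\cup\dots\cup\hat S_{t-1}$ has already been shown. So $\hat S_t$ is a best available slate for $\hat\theta$, and all available slates avoid $\mathcal E$. By (1), the trial has regret at most $2\kappa s\Delta$. This proves the first claim.

Summing (1) over the same trials gives

$$\sum_tf_\theta(S_t)\ge\sum_tf_{\hat\theta}(S_t^\circ(\hat\theta))-8B-\kappa sT\Delta.$$

The marginal law of $\hat\theta$ is the prior, so the sum on the right has expectation $\mathrm{Reward}^\circ$. ∎

The next result limits how much the fraction in Theorem 1 could be lowered. Call a trial a *mistake* if the slate shown is not the one the clairvoyant rule would choose from $\mathcal A_t$.

**Theorem 3.** *On every instance, every policy satisfies $\mathrm{Reward}\ge\mathrm{Reward}^\circ/s-\mathrm{Regret}$. For $s\ge2$, it also satisfies*

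$$(s-1)\,\mathrm{Reward}\ge\mathrm{Reward}^\circ-s\,\mathbb E[\text{number of mistakes}].$$

*Proof.* Fix $\theta$ and a run. Assign each $S_k^\circ$ to the first trial whose slate meets it. A trial receives at most $s$ slates. Assign the slates that are never met to distinct trials that have received none. This is possible because there are $T$ slates and $T$ trials. Every slate is available at the start of its trial, which gives the first bound.

Now let $s\ge2$ and suppose trial $t$ receives $s$ slates. They cover $S_t$, and each differs from $S_t$. When the clairvoyant rule chose the earliest of them, all of $S_t$ was available to it. It therefore prefers that slate to $S_t$, and trial $t$ is a mistake. Every trial that is not a mistake thus receives at most $s-1$ slates, each worth at most $f_\theta(S_t)$. This gives the second bound. ∎

*Exact Thompson sampling* draws a fresh sample from the click posterior in each trial and shows a best available slate for it. A routine argument, following [14, 15], places it below the threshold.

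**Lemma 5.** *Exact Thompson sampling has $\mathrm{Regret}\le5\kappa sd\sqrt{T\ln(1+T)}$ on every instance.*

**Corollary 1.** *Fix $s\ge2$, $\alpha\ge0$ and $\varepsilon\in(0,1/2]$. There is a dimension $d$ such that, for all large $T$, some instance has $\mathrm{Reward}^\circ\ge(1-\varepsilon)T$ while exact Thompson sampling earns at most $(\varrho_s+\varepsilon)T$. The same holds for any method whose regret is $o(T^{2/3})$ uniformly over instances of that dimension.*

*Proof.* Combine Theorem 1, for a fixed $d\ge1/c$, with Lemma 5. ∎

For fixed $s$ and $\varepsilon$, polynomial-size catalogs and $T\ge d^6$, Theorems 1 and 2 place the threshold at $(\kappa^2dT^2)^{1/3}$ up to a factor $O(\min\{d,\log T\}^{1/3})$, throughout the range of Theorem 1. In fixed dimension, raising the regret budget by a constant factor thus reduces the worst-case loss from linear to $O(T^{2/3})$. Theorem 3 shows that a fraction below $1/(s-1)$ would require mistakes in a constant fraction of all trials, whenever $\mathrm{Reward}^\circ$ is of order $T$.

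The analysis in [1] also refers to noisy slate rewards. Theorem 1 remains true if the policy additionally observes $f_\theta(S_t)$ with independent standard Gaussian noise, with $c$ then depending on $\alpha$ too (see A.3). We have not analyzed the variational implementation in [1]. If it meets the stated regret bound uniformly over instances, Corollary 1 applies to it.

## 7 Conclusion

When items cannot be repeated and $s\ge2$, the $\tilde O(\sqrt T)$ guarantee of DC²B cannot be supplemented by a worst-case guarantee of clairvoyant reward. The two requirements become compatible at regret of order $T^{2/3}$. Three questions remain. First, we have only placed the fraction attainable below the threshold in $[1/s,\varrho_s]$. Second, we have not determined how the threshold depends on $s$. Third, our catalogs are designed for the horizon, and it would be useful to know which conditions on real catalogs exclude the conflict.

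## Appendix A Proofs of the Lemmas

### A.1 Proof of Lemma 1

**Step 1: Any $s$ pairwise adjacent categories form a listed pattern.** No two $u$-categories are adjacent, and no two $v$-categories are adjacent. There are three cases.

- If the set meets $P$, it lies in $P\cup\{v_k\}$ for some $k$. The case of $Q$ is the same.
- Otherwise, suppose it meets some $V_j$ with $j\ge1$. Take a deepest member, with parent $w$. The set lies in $\{w\}\cup\mathrm{ch}(w)$.
- In the remaining case, it consists of $V_0$ and an adjacent pair $u_k,v_l$.

Each containing pattern has exactly $s$ categories, so it equals the set.

**Step 2: Penalties increase with rank.** For a slate of distinct categories, let $p(S)$ be the sum of $p$ over its pairs. A listed slate of rank $j$ has $p(S)=\binom s2j<\beta$. A slate of rank $L+4$ has $p(S)=q\beta$.

Any other such slate has $k\ge2$ block categories. If $k=s$, Step 1 gives $p(S)\ge s\beta$. If $k<s$, then $p(S)\ge k(s-k)\beta+1\ge q\beta+1$. So a higher rank raises $p(S)$ by at least 1.

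**Step 3: The features exist.** Let $z_w=(s\beta)^{1/4}$ on block categories and $z_w=\sqrt\beta\,(s\beta)^{-1/4}$ on staples. Then $G=I+\eta zz^\top+\eta F$. The matrix $F$ is block diagonal, with one diagonal block for $Z$ and $m$ identical others, so its norm does not depend on $m$. Hence $G\succeq I/2$ for small $\eta$.

The Gram matrix $\Xi$ of the $\xi_w$ has norm $m(\delta^2+\delta^4)\le1/2$. Take the $\chi_w$ to be the rows of $(G-\Xi)^{1/2}$. The features are unit vectors. Their dimension is the number of categories plus $mK$, which is $q+md_0$.

**Step 4: Rewards.** A repeated category gives determinant 0. For distinct categories,

$$\det G_S=1-\eta^2p(S)+O(\eta^3),$$

with a constant depending only on $s$ and $L$. Fix $\eta$ so small that these determinants lie in $[1-\varepsilon/2,1]$, that they drop by at least $\eta^2/2$ when the rank increases, and that $\gamma:=\eta^2/4\le\varepsilon/2$.

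Let $\phi(z)=2\rho(z)e^{2\alpha z}$. Then $2^sCf_\theta(S)=\det G_S\prod_{i\in S}\phi(\theta^\top x_i)$. We have $\phi(0)=1$ and $\kappa/2\le(\ln\phi)'\le\kappa$ on $(-\infty,0]$. So the product lies in $[1-s\kappa\delta,1]\subseteq[1-\gamma,1]$, and $2^sC\le1$. Claims 1 and 2 follow.

Listed slates of equal rank have equal determinants. Claim 3 therefore follows from $\phi(-\delta^2)<1$, from $\phi(-\delta)\le e^{-\kappa\delta/2}\le1-\kappa\delta/4$, and from $1-\varepsilon\ge1/2$. ∎

### A.2 Proof of Lemma 2

**Step 1: The clairvoyant run.** By Lemma 1, in each block the clairvoyant rule exhausts $P$ using the $v_k$ with $k\ne b$. It then exhausts $Q$ using the $u_k$ with $k\ne b$. No rank-3 slate remains. Next it shows each forest pattern with $j$ odd $n$ times, which makes those with $j$ even unavailable.

This gives $\Lambda^\circ=(2(K-1)+H/s)n$ listed slates per block. Each leftover block item is then shown with staples. A block thus supplies $Mn-q\Lambda^\circ=hn$ slates of distinct categories. Since $mhn\ge T$ and the staples last for $T$ trials, the first claim holds.

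**Step 2: A counting bound.** Consider any extended run, and let $\Lambda$ count the listed slates shown from a block. Each uses $s$ block items. Every other slate of positive reward uses at least one block item. Hence

$$\sum_{t\le T}f_\theta(S_t)\le\sum_{\text{blocks}}(Mn-q\Lambda).\tag{3}$$

Fix a block. We repeatedly use the following consequence of the definitions.

(∗) *Before $\tau_j$, all but at most $W$ of the block's shown items are shown in listed slates of rank at most $j$.*

**Step 3: Ranks 1 and 2.** Let $n_j$ count the block's shown slates of rank $j$. The sizes of the categories in $P$ and $Q$ give $n_1,n_2\le(K-1)n$. At $\tau_1$, either a category of $P$ is exhausted or all the $v_k$ are. The same holds at $\tau_2$ for $Q$ and the $u_k$. By (∗),

$$n_1,\ n_2\ge(K-1)n-W.\tag{4}$$

Let $U$ count the rank-2 slates shown with $u_b$. Suppose one of them is shown when no other $u_k$ remains. By (∗), at least $(K-1)n-W$ rank-2 slates used the other $u_k$, so $U\le W$. If there is no such slate, then $U=D$. In both cases $U\le W+D$.

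**Step 4: Rank 3.** At $\tau_3$, no pattern $V_0\cup\{u_b,v_l\}$ with $l\ne b$ is available. We apply (∗) in each of three cases.

- If a category of $V_0$ is exhausted, then $n\le n_3+W$.
- If $u_b$ is exhausted, then $n\le U+n_3+W$.
- If all $v_l$ with $l\ne b$ are exhausted, then at most $Y$ $v$-items remain, so $Kn-Y\le n_1+n_3+W$.

In every case,

$$n_3\ge n-Y-D-2W.\tag{5}$$

**Step 5: The forest.** For $w\in V_{j-1}$, let $n(w)$ count the shown slates with pattern $\{w\}\cup\mathrm{ch}(w)$. Let $n'$ be $n_3$ if $j=1$, and $n(\mathrm{parent}(w))$ otherwise. Thus $n'$ counts the shown listed slates of lower rank that contain $w$.

Category $w$ has $n$ items. At $\tau_{3+j}$, either $w$ or one of its children is exhausted. Hence (∗) gives

$$n-n'-W\le n(w)\le n-n'.$$

By induction, $n(w)$ is within $jW$ of $n-n_3$ for odd $j$, and within $jW$ of $n_3$ for even $j$. Together with (4), this gives

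$$\begin{aligned}\Lambda&\ge2(K-1)n+n_3+\frac Hs(n-n_3)+\frac{qH}{s}n_3-(2+HL)W\\&=\Lambda^\circ+\frac gq\,n_3-(2+HL)W.\end{aligned}$$

Substituting this and (5) into (3) proves the lemma with $A_0=2g+q(2+HL)$. ∎

### A.3 Proof of Lemma 3

Condition on the parameters of the other blocks. Stop the extended run at $\tau_1$, or earlier as soon as the running count of $W$ exceeds $W_0$. Neither this stopping rule nor the appended rank-1 slates use knowledge of $\theta$. Every $u$-item of the block shown before $\tau_1$ counts toward $W$. The stopped run therefore shows at most $W_0+s$ of them.

Let $\mathbb P_k$ be the law of the stopped run given $b=k$. Let $\mathbb P_0$ be its law when this block's coordinates of $\theta$ are set to zero. We have

$$\mathrm{KL}\big(\mathrm{Bernoulli}(\tfrac12)\,\|\,\mathrm{Bernoulli}(\rho(z))\big)=\ln\cosh(z/2)\le z^2/8.$$

The chain rule and Pinsker's inequality give

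$$\mathrm{TV}(\mathbb P_0,\mathbb P_k)\le\tfrac14\sqrt{(W_0+s)\delta^2+n\delta^4}=:\omega.$$

Let $\Omega$ be the event that the count is at most $W_0$ at the stop. Let $\zeta_k\in[0,1]$ be the fraction of $v_k$ remaining at the stop, multiplied by $\mathbf 1_\Omega$. On $\Omega$ the run stops at $\tau_1$, and the argument for (4) shows that at least $(K-1)n-W_0$ $v$-items are gone. Hence $\sum_k\zeta_k\le1+W_0/n$, and

$$\frac1K\sum_k\mathbb E_k\zeta_k\le\frac1K\,\mathbb E_0\sum_k\zeta_k+\omega\le\frac1K+\frac{W_0}n+\omega.$$

Since $Y/n\le\zeta_b+\mathbf 1\{W>W_0\}$, Markov's inequality completes the proof. ∎

Suppose the policy also observes rewards with standard Gaussian noise. A slate of positive reward contains at most one $u_k$-item and one $v_k$-item of the block. Between $\mathbb P_0$ and $\mathbb P_k$, these change its mean reward by at most $2\kappa\delta$ and $2\kappa\delta^2$, respectively. So $\omega$ grows by a factor $O(\kappa)$. Taking $c$ smaller, depending on $\alpha$, absorbs this factor in Theorem 1.

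### A.4 Proof of Lemma 4

Write $A_j=A(\mathcal E_j)$. On $[-1,1]$ we have $\rho'\ge1/6$ and $|\rho''|\le1/4$. The pairs $(\theta,\text{data})$ and $(\hat\theta,\text{data})$ have the same law. So every estimator $\theta'$ satisfies

$$\mathbb E\Delta\le2\,\mathbb E\max_{i\notin\mathcal E}|(\theta'-\theta)^\top x_i|,$$

and it suffices to exhibit good estimators.

**Step 1: The design.** We use Fedorov's exchange argument [16]. Let $\lambda_i=x_i^\top A_1^{-1}x_i$. Some $i\in\mathcal E_1$ has $\lambda_i\le d/\ell$. Exchanging it for $k\notin\mathcal E_1$ multiplies the determinant by

$$(1-\lambda_i)(1+\lambda_k)+(x_i^\top A_1^{-1}x_k)^2,$$

which is at most 1 by optimality. So $\lambda_k\le d/(\ell-d)\le2d/\ell$. Likewise, $x_k^\top A_2^{-1}x_k\le2d/\ell$ for $k\notin\mathcal E$.

**Step 2: A first estimator.** Following [17], let $\tilde\theta$ minimize

$$J(\vartheta)=\Big\|\sum_{i\in\mathcal E_1}(y_i-\rho(\vartheta^\top x_i))x_i\Big\|_{A_1^{-1}}$$

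over the unit ball, and put $e=\tilde\theta-\theta$. The vector $\sum_{i\in\mathcal E_1}(\rho(\tilde\theta^\top x_i)-\rho(\theta^\top x_i))x_i$ has $A_1^{-1}$-norm at most $2J(\theta)$. Pairing it with $e$ gives $\sum_{i\in\mathcal E_1}(e^\top x_i)^2\le12J(\theta)\|e\|_{A_1}$. Also $\|e\|^2\le2\|e\|_{A_1}$. Therefore $\|e\|_{A_1}\le12J(\theta)+2$.

Since $\mathbb EJ(\theta)^2\le d/4$, Step 1 shows that $\Delta_1=\max_{i\notin\mathcal E_1}|e^\top x_i|$ satisfies $\mathbb E\Delta_1^2\le160d^2/\ell$. This proves the first claim.

**Step 3: A one-step correction.** For $i\in\mathcal E_2$, Taylor's theorem gives

$$z_i:=\frac{y_i-\rho(\tilde\theta^\top x_i)}{\rho'(\tilde\theta^\top x_i)}=-e^\top x_i+\sigma_i+\nu_i,\qquad|\sigma_i|\le\Delta_1^2.$$

Given $\theta$ and the clicks on $\mathcal E_1$, the $\nu_i$ are independent and centered, and each has range at most 6. Put $\theta'=\tilde\theta+A_2^{-1}\sum_{i\in\mathcal E_2}z_ix_i$. Then

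$$\theta'-\theta=A_2^{-1}\Big(e+\sum_{i\in\mathcal E_2}(\sigma_i+\nu_i)x_i\Big).$$

For $k\notin\mathcal E$, Step 1 gives $\sum_{i\in\mathcal E_2}(x_k^\top A_2^{-1}x_i)^2\le2d/\ell$. Apply Cauchy–Schwarz to the terms with $e$ and $\sigma_i$, and Hoeffding's maximal inequality to the terms with $\nu_i$. This yields

$$\mathbb E\max_{k\notin\mathcal E}|(\theta'-\theta)^\top x_k|\le\sqrt{2d/\ell}\,\Big(2+\sqrt\ell\,\mathbb E\Delta_1^2+3\sqrt{2\ln(2N)}\Big).$$

If $\ell\ge d^4$, then $\sqrt\ell\,\mathbb E\Delta_1^2\le160$, which proves the second claim. ∎

### A.5 Proof of Lemma 5

Let $\Gamma_t$ be the posterior covariance before trial $t$, and let $\hat\theta_t$ be the sample. Let $\mu_t=\max_{i\in S_t}x_i^\top\Gamma_tx_i$. Given the past, $\hat\theta_t$ and $\theta$ are independent and identically distributed. So the expected regret of the trial is $\mathbb E[f_{\hat\theta_t}(S_t)-f_\theta(S_t)]$. By (1) and Cauchy–Schwarz, this is at most

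$$\kappa s\,\mathbb E\big[\|\hat\theta_t-\theta\|_{\Gamma_t^+}\sqrt{\mu_t}\big]\le\kappa s\sqrt{2d\,\mathbb E\mu_t},$$

where $\Gamma_t^+$ is the pseudoinverse.

Condition on the past and on $S_t$. Let $x$ attain $\mu_t$, let $y$ be its click, and put $a=\mathrm{Cov}(\theta,y)$. Then $x^\top a\ge\mu_t/6$. The posterior mean is at least as accurate as linear regression on $y$, and $\mathrm{Var}(y)\le1/4$. Hence $\mathbb E\Gamma_{t+1}\preceq\Gamma_t-4aa^\top$.

With $\Sigma_t=\Gamma_t+I/T$, concavity of $\ln\det$ gives

$$\ln\det\Sigma_t-\mathbb E\ln\det\Sigma_{t+1}\ge4a^\top\Sigma_t^{-1}a\ge\frac{\mu_t^2}{9(\mu_t+1/T)}\ge\frac{\mu_t-1/T}9.$$

Since $I/T\preceq\Sigma_t\preceq(1+1/T)I$, summing gives $\sum_t\mathbb E\mu_t\le1+9d\ln(1+T)$. Therefore

$$\mathrm{Regret}\le\kappa s\sqrt{2dT\,(1+9d\ln(1+T))}\le5\kappa sd\sqrt{T\ln(1+T)}.\qquad∎$$
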